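\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HK}{\mathcal{H}_{\mathcal{K}}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Optimal Generalization Bounds on Stable Learning\\ with Arbitrarily Dependent Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
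This paper determines how dependence among the training samples affects the generalization of uniformly stable algorithms, such as regularized multi-kernel learning. The joint law of the $n$ samples is arbitrary. We summarize it by a random variable $D$, where $\PP(D>s)$ is the $\beta$-mixing coefficient between one sample and the rest of the dataset after $s$ samples are deleted. For every $\gamma$-stable algorithm with loss in $[0,1]$ and every even $k$, the $L_k$ norm of the generalization gap is at most a universal constant times that of $\min\{1,k\gamma D+\sqrt{kD/n}\}$. A matching lower bound holds for every law of $D$. Consequently the i.i.d.\ rate $\gamma+1/\sqrt n$ holds, with no factor $\log n$, on all dependency graphs of bounded degree and for time series and spatio-temporal fields that are $\beta$-mixing at a sufficient polynomial rate. We also derive margin bounds and $O(\log m/n)$ regularized excess risk bounds for learning with $m$ kernels.
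\end{abstract}

\section{Introduction}
In multiple kernel learning (MKL), the learner chooses a combination of $m$ base kernels together with a predictor \cite{Lanckriet}. For i.i.d.\ samples, the price of choosing a convex combination is a factor $\sqrt{\log m}$ in the margin bound \cite{Cortes,Kakade}. With a strongly convex regularizer, the learner is also \emph{uniformly stable}: replacing one training sample changes its loss at any point by at most a small number $\gamma$. Support vector machines and many other regularized methods share this property.

The generalization of stable algorithms on i.i.d.\ data is now fully understood. At confidence $1-e^{-k}$, Bousquet and Elisseeff \cite{BE} bounded the gap between the true and the empirical risk by $O((\gamma\sqrt n+1/\sqrt n)\sqrt k)$. This is vacuous for $\gamma\asymp n^{-1/2}$, which is the stability of a regularized learner tuned for the usual $n^{-1/2}$ excess risk. Feldman and Vondr\'ak \cite{FV} replaced the factor $\sqrt n$ by logarithms, and \cite{BKZ} improved the bound to $O(k\gamma\log n+\sqrt{k/n})$. Nguyen-Cung and Nguyen \cite{NN} removed the last logarithm. The resulting rate $k\gamma+\sqrt{k/n}$ is optimal \cite{Dew,NN2}.

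Much less is known for dependent data. The stability bounds of Mohri and Rostamizadeh \cite{MR} for stationary $\varphi$-mixing and $\beta$-mixing sequences contain the term $\gamma\sqrt n$. Fu et al.\ \cite{Fu} removed it, up to a logarithmic factor, for stationary $\psi$-mixing sequences, a class that excludes even Gaussian autoregressions. For data with a dependency graph, Zhang et al.\ \cite{Zhang} obtained a bound through the forest complexity of the graph. On a planar grid it gives the rate $n^{-1/4}$ when $\gamma\asymp1/n$, and nothing when $\gamma\asymp n^{-1/2}$. Bounds on graphs that do not use stability are given in \cite{Usunier,Abeles}. Our starting point is the work of Truong \cite{Truong} on MKL with a pool of Markov chains. That work allows dependence in time but not in space, and raises the general question of how the structure of a dataset affects generalization.

In this work, we answer that question for stable algorithms. We assume no ordering of the samples, no stationarity and no Markov property. To each joint law we attach a random variable $D$ that measures how many samples a given sample depends on. Theorems~\ref{thm:main} and~\ref{thm:lower} show that, for a given law of $D$ and every even $k$, the largest possible $L_k$ norm of the generalization gap is
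\[
\Big\|\min\Big\{1,\;k\gamma D+\sqrt{kD/n}\Big\}\Big\|_k
\]
up to universal constants. The worst case is reached by repeating independent data in blocks of one random length of order $D$. Corollary~\ref{cor:examples} specializes the result to graphs, time series, random fields and pools of chains. Theorems~\ref{thm:mkl} and~\ref{thm:uniform} apply it to MKL.

The proof uses neither McDiarmid's inequality nor independent blocks. It rests on an exact determinant identity, and it also gives a new proof of the i.i.d.\ theorem. The identity was suggested by the determinant in Ramer's change of variables formula for Gaussian measures \cite{Ramer}. Deleting the neighbourhood of a sample is standard in Stein's method \cite{ChenShao} and is used in \cite{MR,Zhang}. For a fixed function, that is for $\gamma=0$, moment bounds of this kind go back to Rio \cite{Rio} and Dedecker \cite{Dedecker}, and $D$ is an analogue of Rio's inverse mixing function.

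\section{Preliminaries}
\subsection{Problem settings}
The dataset $\bZ=(Z_1,\dots,Z_n)$ is a random vector whose entries take values in a standard Borel space $\cZ$. The law of $Z_v$ is $\pi_v$. We describe a learning algorithm by a measurable function $h:\cZ^n\times\cZ\to[0,1]$, where $h(\bz,z)$ is the loss at $z$ of the hypothesis trained on $\bz$. The algorithm is \emph{$\gamma$-stable} if $|h(\bz,z)-h(\bz',z)|\le\gamma$ for all $z$ whenever $\bz$ and $\bz'$ differ in one entry. Its \emph{generalization gap} is
\begin{equation}
G:=\frac1n\sum_{v=1}^n\bigg(\int h(\bZ,z)\,\pi_v(dz)-h(\bZ,Z_v)\bigg).
\end{equation}

In MKL, $Z_v=(X_v,Y_v)$ with $Y_v\in\{\pm1\}$. The base kernels $K_1,\dots,K_m$ satisfy $K_j(x,x)\le\kappa^2$ and have measurable feature maps $\Phi_j$ into separable Hilbert spaces. For $\bw=(w_1,\dots,w_m)$, let
\[
f_{\bw}(x):=\sum_{j=1}^m\langle w_j,\Phi_j(x)\rangle,\qquad |\bw|_p:=\Big(\sum_{j=1}^m\|w_j\|^p\Big)^{1/p}.
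\]
The predictors of norm at most $B$ for some convex combination of the base kernels form the class $\HK=\{f_{\bw}:|\bw|_1\le B\}$ (see \cite{Kakade}). For a margin $\delta>0$, the true error, the empirical margin error and the estimation error are
\[
R(f):=\frac1n\sum_{v=1}^n\pi_v\{yf(x)\le0\},\quad
\hat R_\delta(f):=\frac1n\sum_{v=1}^n\one\{Y_vf(X_v)<\delta\},\quad
\cE_\delta(f):=R(f)-\hat R_\delta(f).
\]
For a pool of stationary chains that supply fixed proportions of the samples, these agree with the definitions in \cite{Truong}.

\subsection{Mathematical Backgrounds}
The $\beta$-mixing coefficient of two random elements is
\[
\beta(U,V):=\TV(P_{U,V},P_U\otimes P_V)=\E\,\TV(P_{U|V},P_U)\in[0,1].
\]
It does not increase when $U$ or $V$ is replaced by a function of it.

\begin{definition}\label{def:D}
The \emph{dependence profile} of $\bZ$ is given by $\theta(0):=1$ and
\begin{equation}
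\theta(s):=\max_{v\in[n]}\ \min_{S\ni v,\ |S|\le s}\ \beta\big(Z_v,(Z_u)_{u\notin S}\big),\qquad s=1,2,\dots
\end{equation}
It is non-increasing and $\theta(n)=0$. The \emph{dependence size} of $\bZ$ is a random variable $D$ with values in $[n]$ such that $\PP(D>s)=\theta(s)$ for all $s$.
\end{definition}

Only the law of $D$ is used, and independent samples have $D=1$. The profile compares a single sample with the remaining ones. It imposes no separate condition on the dependence between two groups of samples.

We also need strong convexity. For $1<p\le2$, Ball, Carlen and Lieb \cite{BCL} proved that
\[
\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2\quad\text{in }L_p.
\]
A separable Hilbert space embeds isometrically in $L_p$, so the same inequality holds for $|\cdot|_p$. Hence $\frac12|\cdot|_p^2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|U\|_k=(\E|U|^k)^{1/k}$. The letters $C$ and $c$ denote positive universal constants that may change between formulas.

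Fix $z_0\in\cZ$. For $S\subseteq[n]$, let $\bZ^S$ be $\bZ$ with the entries in $S$ replaced by $z_0$, and let $h^S:=h(\bZ^S,\cdot)$. Put $\nu_v(\psi):=\int\psi\,d\pi_v-\psi(Z_v)$ and
\[
g_v(S,T):=\nu_v(h^S)\,\one\{v\notin T\}.
\]
Thus $S$ is erased from the training data, and $T$ is erased from the points at which the loss is tested. We have $|g_v(S,T)|\le1$, and stability gives
\begin{equation}\label{eq:resum}
\bigg|\frac1n\sum_{v=1}^n g_v(S,T)-G\bigg|\le2\gamma|S|+\frac{|T|}{n}.
\end{equation}

Let $N_0(v):=\emptyset$. For $j\ge1$, let $N_j(v)$ be the union of minimizing sets for $v$ in Definition~\ref{def:D} at $s=1,2,4,\dots,2^{j-1}$, with one set fixed for each $s$. The sets $N_j(v)$ increase with $j$, and $|N_j(v)|\le2^j$. Define
\[
\cF_{v,j}:=\sigma\big(Z_u:u\notin N_j(v)\big),\qquad
\eta_{v,j}:=\TV\big(P_{Z_v|\cF_{v,j}},\pi_v\big),\qquad
\theta_j:=\PP(D>2^{j-1}).
\]
Then $0\le\eta_{v,j}\le1$ and $\E\eta_{v,j}\le\theta_j$ for all $j\ge0$. If $\psi$ is an $\cF_{v,j}$-measurable random function with $\sup\psi-\inf\psi\le a$, then
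\begin{equation}\label{eq:gain}
\big|\E[\nu_v(\psi)\mid\cF_{v,j}]\big|\le a\,\eta_{v,j}.
\end{equation}

\section{Main Results}
To bound $\E G^k$, we write $G^k$ as the average of $\prod_{l=1}^k g_{v_l}(\emptyset,\emptyset)$ over $\bv=(v_1,\dots,v_k)\in[n]^k$. We then erase the neighbourhood of each $v_i$, one factor and one scale at a time. A determinant organizes the resulting differences so that the remaining factors can be averaged back to approximately $G$.

Fix an even integer $k\ge2$, and let
\begin{equation}\label{eq:y}
y_j:=k\gamma2^j+\sqrt{k2^j/n},\qquad J:=\min\{j\ge0:y_j\ge1\}.
\end{equation}
Note that $\sqrt2\,y_j\le y_{j+1}\le2y_j$. In the next definition and the two lemmas we assume $J\ge1$.

\begin{definition}\label{def:steps}
Each $i\in[k]$, called a \emph{row}, has counters $a_{il}$ and $b_{il}$ for $l\in[k]$, initially zero. For $j=0,\dots,J-1$ in turn, row $i$ performs the following steps.
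\begin{itemize}
\item First come $k$ \emph{training steps}, which raise $a_{i1},\dots,a_{ik}$ from $j$ to $j+1$, one at a time.
\item Then come $k-1$ \emph{test steps}, which raise the $b_{il}$ with $l\ne i$ from $j$ to $j+1$, one at a time.
\end{itemize}
A step that raises $a_{il}$ or $b_{il}$ from $j$ to $j+1$ has \emph{level} $j$ and \emph{target} $l$. Each row has $M=J(2k-1)$ steps.

Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$, and identify the $s$-th step of a row with $e_{s-1}-e_s$. For fixed $\bv$, let $F$ be the random multilinear form on $(\mathbb R^{M+1})^k$ given by
\begin{equation}\label{eq:F}
F(e_{s_1},\dots,e_{s_k}):=\prod_{l=1}^k g_{v_l}\bigg(\bigcup_{i=1}^kN_{a_{il}}(v_i),\ \bigcup_{i=1}^kN_{b_{il}}(v_i)\bigg),
\end{equation}
where the counters of row $i$ are read after its first $s_i$ steps.
\end{definition}

The average of $F(e_0,\dots,e_0)$ over $\bv$ is $G^k$. The following identity is the main tool.

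\begin{lemma}\label{lem:det}
$F(e_0,\dots,e_0)$ is a sum of terms $\pm F(x_1,\dots,x_k)$, with signs that depend neither on $\bv$ nor on $\bZ$. There is one term for each choice of a non-empty set $I\subseteq[k]$, a permutation $\sigma$ of $I$, and vectors $x_i$ such that $x_i=e_0$ for $i\notin I$ and one of the following holds.
\begin{itemize}
\item[\rm(I)] For each $i\in I$, $x_i$ is a training step of row $i$ with target $\sigma(i)$.
\item[\rm(II)] $1\in I$, and $x_{i_0}$ is a test step of row $i_0:=\sigma^{-1}(1)$, with any target $l_0\ne i_0$. The other rows of $I$ are as in {\rm(I)}.
\item[\rm(III)] $1\in I$, and $x_{i_0}=e_M$ for $i_0:=\sigma^{-1}(1)$. The other rows of $I$ are as in {\rm(I)}.
\end{itemize}
\end{lemma}
\begin{proof}
For a $k\times k$ array $A$ with entries in $\mathbb R^{M+1}$, define
\[
\operatorname{Det}A:=\sum_{\sigma}\operatorname{sgn}(\sigma)\,F(A_{1\sigma(1)},\dots,A_{k\sigma(k)}),
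\]
where $\sigma$ runs over the permutations of $[k]$. This expression is linear in each column. It vanishes if two columns are equal, since composing $\sigma$ with their transposition reverses the sign and leaves the arguments of $F$ unchanged. Hence adding one column to another does not change it.

Let $P_{il}$ be the sum of the training steps of row $i$ with target $l$. Let $U_i$ be $e_M$ plus the sum of all test steps of row $i$. The steps of a row telescope to $e_0-e_M$, so
\[
e_0-\sum_{l=1}^kP_{il}=U_i.
\]
Take $A_{il}:=\one\{i=l\}e_0-P_{il}$. Adding all other columns to the first gives an array $A'$ with first column $(U_1,\dots,U_k)$, and
\begin{equation}\label{eq:det}
\operatorname{Det}A=\operatorname{Det}A'.
\end{equation}
Expand both sides by multilinearity. In each term, let $I$ be the set of rows that do not select the summand $\one\{i=l\}e_0$. The permutation fixes the other rows, so it permutes $I$. The left side of \eqref{eq:det} consists of $F(e_0,\dots,e_0)$ and the terms of type (I). The right side consists of the terms of types (II) and (III).
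\end{proof}

The \emph{level} of a term of type (I) or (II) is the largest level of its steps. Its \emph{size} is $|I|$ for type (I) and $|I\cup\{l_0\}|$ for type (II). The \emph{weight} $W$ of any term is a product over its steps, in which a training step of level $j$ contributes $4\gamma2^j$ and a test step of level $j$ contributes $2^{j+1}/n$. The next lemma bounds a single term. See Appendix~\ref{app:term} for its proof.

\begin{lemma}\label{lem:term}
Let $\bar F$ be the expectation of a term in Lemma~\ref{lem:det}, averaged over $\bv\in[n]^k$. For type {\rm(III)}, $|\bar F|\le W\theta_J$. For type {\rm(I)} or {\rm(II)}, with level $j$ and size $r$,
\begin{equation}\label{eq:term}
|\bar F|\le W\max_{v\in[n]}\E\Big[\eta_{v,j}\Big(|G|+\frac{4ry_j}{k}\Big)^{k-r}\Big].
\end{equation}
\end{lemma}

From these two lemmas we obtain the main result.

\begin{theorem}\label{thm:main}
Let $\bZ$ be any dataset, with dependence size $D$. For every $\gamma$-stable algorithm and every even integer $k\ge2$,
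\begin{equation}\label{eq:main}
\|G\|_k\le816\,\Big\|\min\Big\{1,\;k\gamma D+\sqrt{kD/n}\Big\}\Big\|_k .
\end{equation}
\end{theorem}

For $D=1$ this is the optimal bound for independent samples. The algorithm need not know the law of the data or the sets in Definition~\ref{def:D}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $J=0$, the minimum in \eqref{eq:main} equals $1$ and the claim follows from $|G|\le1$. Assume $J\ge1$.

We first add up the weights. Fix $j<J$, so that $y_j<1$. Summed over the levels $0,\dots,j$, a training step with a given target has weight at most $8\gamma2^j\le8y_j/k$. Summed over these levels and over all targets, a test step has weight at most $4k2^j/n\le4y_j^2$.

There are at most $k^t$ pairs $(I,\sigma)$ with $|I|=t$, and at most $tk^{t-1}$ of them have $1\in I$. So the terms of level $j$ with $|I|=t$ have total weight at most $(8y_j)^t$ for type (I), and at most
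\[
t(8y_j)^{t-1}\cdot4y_j^2\le t\min\big\{(8y_j)^t,(8y_j)^{t+1}\big\}
\]
for type (II). A term of type (II) has size $t$ or $t+1$. Therefore the terms of level $j$ and size $r$ have total weight at most
\begin{equation}\label{eq:weights}
\big(1+r+(r-1)\big)(8y_j)^r\le(16y_j)^r.
\end{equation}
The steps in a term of type (III) have level at most $J-1$, and $y_{J-1}<1$. These terms therefore have total weight at most $\sum_{t\le k}t8^{t-1}\le16^k$.

Next we bound the expectation in \eqref{eq:term}. On the event $\{|G|\ge200y_j\}$, we use $\eta_{v,j}\le1$ and
\[
\Big(|G|+\frac{4ry_j}{k}\Big)^{k-r}\le|G|^{k-r}\Big(1+\frac{r}{50k}\Big)^{k}\le|G|^{k-r}e^{r/50}.
\]
Off this event, $|G|+4ry_j/k\le204y_j$, and we use $\E\eta_{v,j}\le\theta_j$. Since $16e^{1/50}\le17$, Lemmas~\ref{lem:det} and~\ref{lem:term} and \eqref{eq:weights} give
\begin{align}
\E G^k\le{}&\E\bigg[|G|^k\sum_{j:\,200y_j\le|G|}\ \sum_{r\ge1}\Big(\frac{17y_j}{|G|}\Big)^r\bigg]\nonumber\\
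&+\sum_{j<J}\theta_j\sum_{r=1}^k(16y_j)^r(204y_j)^{k-r}+16^k\theta_J.\label{eq:three}
\end{align}
In the first line, the sum over $r$ is at most $19y_j/|G|$. The $y_j$ grow by a factor of at least $\sqrt2$, so the double sum is at most
\[
\frac{19}{200(1-2^{-1/2})}<\frac12.
\]
The second line of \eqref{eq:three} is at most $204^k\sum_{j\le J}\theta_jy_j^k$, because $y_J\ge1$. As $k$ is even, $|G|^k=G^k$, and we conclude that
\[
\E G^k\le2\cdot204^k\sum_{j\le J}\theta_jy_j^k=2\cdot204^k\,\E\sum_{j\le J:\ 2^j<2D}y_j^k .
\]
The last sum is at most twice its largest term. Each $y_j$ in it is at most $y_J\le2$, and also at most $2(k\gamma D+\sqrt{kD/n})$. Hence
\[
\E G^k\le4\cdot408^k\,\E\min\big\{1,k\gamma D+\sqrt{kD/n}\big\}^k,
\]
which implies \eqref{eq:main}.
\end{proof}

The bound cannot be improved for any dependence profile.

\begin{theorem}\label{thm:lower}
Let $n$ be a power of two, let $\gamma\ge0$, let $k\ge2$ be even, and let $D$ be any random variable with values in $[n]$. There are a dataset of identically distributed samples whose profile satisfies $\theta(s)\le\PP(D>s)$ for all $s$, and a $\gamma$-stable algorithm, such that
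\begin{equation}
\|G\|_k\ge c\,\Big\|\min\Big\{1,\;k\gamma D+\sqrt{kD/n}\Big\}\Big\|_k .
\end{equation}
\end{theorem}

The proof of Theorem~\ref{thm:lower} is given in Appendix~\ref{app:lower}. To state high-probability bounds, let $\alpha\in(0,1)$, let $k$ be the smallest even integer with $k\ge\ln(2/\alpha)$, and define the \emph{effective sample size}
\[
n_\alpha:=\frac{n}{k\|D\|_k}.
\]
By Theorem~\ref{thm:main} and Markov's inequality, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:hp}
|G|\le C_0\Big(\frac{\gamma n}{n_\alpha}+\frac1{\sqrt{n_\alpha}}\Big),\qquad C_0:=816e.
\end{equation}
We now evaluate $D$ in the standard models.

\begin{corollary}\label{cor:examples}
Let the algorithm be $\gamma$-stable and let $k\ge2$ be even.
\begin{itemize}
\item[\rm(a)] \emph{Graphs.} Suppose that each sample is independent of the family of its non-neighbours in a graph of maximum degree $\Delta$. Then, with probability at least $1-\alpha$,
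\[
|G|\le C\bigg((\Delta+1)\gamma\ln\frac2\alpha+\sqrt{\frac{(\Delta+1)\ln(2/\alpha)}{n}}\bigg).
\]
\item[\rm(b)] \emph{Time series.} Suppose that $\beta((Z_u)_{u\le t},(Z_u)_{u\ge t+r})\le b(r)$ for all $t$ and $r\ge1$, where $\sum_rr^{k-1}b(r)<\infty$. Then $\|G\|_k=O(\gamma+n^{-1/2})$, with a constant depending only on $b$ and $k$.
\item[\rm(c)] \emph{Spatio-temporal fields.} Suppose that the samples sit at distinct sites of $\mathbb Z^d$. Suppose that the $\beta$ coefficient between any one sample and all samples at $\ell_\infty$ distance at least $r$ from it is at most $b(r)$, where $\sum_rr^{dk-1}b(r)<\infty$. Then $\|G\|_k=O(\gamma+n^{-1/2})$, with a constant depending only on $b$, $k$ and $d$.
\item[\rm(d)] \emph{Mixed datasets.} Suppose that $\bZ$ interleaves, in a fixed pattern, any number of independent Markov chains with mixing times at most $t_{\rm mix}$ at accuracy $1/4$, where $t_{\rm mix}\ge1$. Then \eqref{eq:hp} holds with $n_\alpha\ge cn/(t_{\rm mix}\ln^2(2/\alpha))$.
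\end{itemize}
\end{corollary}
\begin{proof}
In (a), $\theta(\Delta+1)=0$, so $D\le\Delta+1$ and \eqref{eq:hp} applies. In (c), deleting a cube gives $\PP(D>(2r-1)^d)\le b(r)$. Hence
\begin{equation}\label{eq:Dk}
\E D^k\le1+\sum_{r\ge1}\big((2r+1)^{dk}-(2r-1)^{dk}\big)b(r)<\infty.
\end{equation}
In (b), let $U=(Z_u)_{u\le v-r}$ and $V=(Z_u)_{u\ge v+r}$. Consecutive laws in the list
\[
P_{U,Z_v,V},\qquad P_{U,Z_v}\otimes P_V,\qquad P_U\otimes P_{Z_v}\otimes P_V,\qquad P_{U,V}\otimes P_{Z_v}
\]
are within total variation distance $b(r)$, once their coordinates are put in the same order. So $\PP(D>2r-1)\le3b(r)$, and \eqref{eq:Dk} applies with $d=1$ and $3b$ in place of $b$.

In (d), the other chains are independent of the chain that contains $Z_v$, so it suffices to argue as in (b) within that chain. The distance between the $r$-step laws from two starting points is at most $2^{-\lfloor r/t_{\rm mix}\rfloor}$ \cite[Chapter 4]{LP}, and this number is a valid $b(r)$. Thus $\|D\|_k\le Ckt_{\rm mix}$ for all $k$.
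\end{proof}

Next, we return to MKL. Let $\phi(t)=(1-t)_+$ be the hinge loss, let $p=1+1/\ln(em)$, and let $\rho>0$. As in \cite{Kakade}, we use the strongly convex norm $|\cdot|_p$ as a proxy for $|\cdot|_1$. Define
\[
\hat\cL(\bw):=\frac1n\sum_{v=1}^n\phi\Big(\frac{Y_vf_{\bw}(X_v)}{\delta}\Big)+\frac\rho2|\bw|_p^2,\qquad \cL(\bw):=\E\hat\cL(\bw).
\]
Let $\hat\bw$ and $\bw^*$ be the minimizers of $\hat\cL$ and $\cL$ over $\{|\bw|_1\le B\}$.

\begin{theorem}\label{thm:mkl}
For any dataset, with probability at least $1-\alpha$,
\begin{align}
\cE_\delta(f_{\hat\bw})&\le C\bigg(\frac{\kappa^2\ln(em)}{\rho\delta^2\,n_\alpha}+\frac1{\sqrt{n_\alpha}}\bigg),\label{eq:mkl1}\\
\cL(\hat\bw)-\cL(\bw^*)&\le C\,\frac{\kappa^2\ln(em)}{\rho\delta^2\,n_\alpha}.\label{eq:mkl2}
\end{align}
If $\rho=\frac{\kappa}{B\delta}\sqrt{\ln(em)/n_\alpha}$, then on the same event the true hinge risk of $f_{\hat\bw}$ exceeds the smallest one in $\HK$ by at most $C\frac{B\kappa}{\delta}\sqrt{\ln(em)/n_\alpha}$.
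\end{theorem}

For fixed $\rho$, the number of kernels enters \eqref{eq:mkl1} only at order $1/n_\alpha$. The choice of $\rho$ in the last statement gives $\gamma\asymp n^{-1/2}$ when the other parameters are fixed, which is outside the reach of \cite{MR,Zhang}. For i.i.d.\ data, a bound of the form \eqref{eq:mkl2} with an extra factor $\log n$ is due to \cite{KZ}.

\begin{proof}[Proof of Theorem \ref{thm:mkl}]
By H\"older's inequality, $|f_{\bw}(x)|\le\kappa m^{1-1/p}|\bw|_p\le e\kappa|\bw|_p$. So, in the norm $|\cdot|_p$, the loss $\ell(\bw,z):=\phi(yf_{\bw}(x)/\delta)$ is $\Lambda$-Lipschitz and both objectives are $\mu$-strongly convex, where
\[
\Lambda:=e\kappa/\delta,\qquad\mu:=\rho/\ln(em).
\]
Let $\hat\bw'$ be the minimizer after one sample is replaced. Adding the strong convexity inequalities at the two minimizers gives $\mu|\hat\bw-\hat\bw'|_p^2\le(2\Lambda/n)|\hat\bw-\hat\bw'|_p$. That is,
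\begin{equation}\label{eq:stab}
|\hat\bw-\hat\bw'|_p\le\frac{2\Lambda}{\mu n}.
\end{equation}
Hence $h=\min\{1,\ell(\hat\bw,z)\}$ is $2\Lambda^2/(\mu n)$-stable. It lies between $\one\{yf_{\hat\bw}(x)\le0\}$ and $\one\{yf_{\hat\bw}(x)<\delta\}$, so \eqref{eq:hp} gives \eqref{eq:mkl1} with probability at least $1-\alpha/2$.

For \eqref{eq:mkl2}, fix a constant $c_1>0$ with $c_1^2/2>C_0(4+2c_1)$, and put $r:=c_1\Lambda/(\mu\sqrt{n_\alpha})$. Let $\tilde\bw$ be the radial projection of $\hat\bw$ onto the $|\cdot|_p$-ball of radius $r$ around $\bw^*$. Radial projection is $2$-Lipschitz in any norm. By \eqref{eq:stab}, the function
\[
h:=\frac12+\frac{\ell(\tilde\bw,z)-\ell(\bw^*,z)}{2\Lambda r}\in[0,1]
\]
is $2\Lambda/(\mu nr)$-stable. Let $G$ be its gap. Convexity gives $\hat\cL(\tilde\bw)\le\hat\cL(\bw^*)$. So by \eqref{eq:hp}, with probability at least $1-\alpha/2$,
\[
\frac\mu2|\tilde\bw-\bw^*|_p^2\le\cL(\tilde\bw)-\cL(\bw^*)\le2\Lambda rG\le C_0(4+2c_1)\frac{\Lambda^2}{\mu n_\alpha}<\frac\mu2r^2 .
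\]
Then $\tilde\bw$ is in the interior of the ball, so $\tilde\bw=\hat\bw$, which proves \eqref{eq:mkl2}. The last statement follows because the regularizer lies in $[0,\rho B^2/2]$.
\end{proof}

Theorem~\ref{thm:main} also yields a bound for all predictors at once, which is the form of result sought in \cite{Truong}. The proof is in Appendix~\ref{app:uniform}.

\begin{theorem}\label{thm:uniform}
Fix $\delta>0$. For any dataset, with probability at least $1-\alpha$, every $f\in\HK$ satisfies
\begin{equation}
\cE_\delta(f)\le C\Big(1+\frac{B\kappa}{\delta}\sqrt{\ln(en)}\Big)\sqrt{\frac{\ln(em)}{n_\alpha}} .
\end{equation}
\end{theorem}

\begin{remark}
In Theorems~\ref{thm:mkl} and~\ref{thm:uniform} the dependence multiplies the kernel term, whereas in \cite{Truong} it is additive. The argument there uses a symmetrization identity stated for arbitrary processes. That identity fails in general: if all samples equal one fair sign and the class consists of the identity function, its two sides have orders $\sqrt n$ and $n$.
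\end{remark}

\begin{remark}
The optimality in Theorem~\ref{thm:lower} is among all datasets with a given profile. A particular model, such as that of Corollary~\ref{cor:examples}(d), may allow a better dependence on $\alpha$. We do not claim that the factor $\sqrt{\ln(en)}$ in Theorem~\ref{thm:uniform} is necessary, and we do not know whether \eqref{eq:main} holds for $k=1$.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:term}}\label{app:term}
Fix a term. For type (III), put $j:=J$.

\emph{Factorization.} A step with target $l$ changes only the $l$-th factor in \eqref{eq:F}. A training step changes only the first argument of that factor, and a test step only the second. Each $l$ is the target of at most one training step, because $\sigma$ is injective, and of at most one test step. Therefore
\[
F(x_1,\dots,x_k)=\prod_{l=1}^kf_l,\qquad f_l=\chi_l\,\nu_{v_l}(\psi_l),
\]
where $\psi_l$ and $\chi_l$ are as follows.
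\begin{itemize}
\item If $l$ is the target of a training step of level $j'$, then $\psi_l=h^{S_l}-h^{S_l'}$ with $S_l\subseteq S_l'$ and $|S_l'\setminus S_l|\le2^{j'+1}$. In this case $\sup\psi_l-\inf\psi_l\le4\gamma2^{j'}$. Otherwise $\psi_l=h^{S_l}$ and $\sup\psi_l-\inf\psi_l\le1$.
\item If $l=l_0$ is the target of a test step of level $j'$, then
\[
\chi_l=\one\{v_l\in N_{j'+1}(v_{i_0})\setminus T_l\}.
\]
Otherwise $\chi_l=\one\{v_l\notin T_l\}$.
\end{itemize}
Here $S_l$ and $T_l$ are the two unions in \eqref{eq:F}, read just before the chosen steps. The sets $S_l$, $S_l'$ and $T_l$ depend only on $(v_i)_{i\in I}$, since the other rows contribute $N_0=\emptyset$. They do not depend on $\bZ$.

\emph{Averaging the free factors.} Call $l$ \emph{free} if $l\notin I$ and, for type (II), $l\ne l_0$. A free $l$ is the target of no step, and $v_l$ occurs only in $f_l=g_{v_l}(S_l,T_l)$. Averaging over the free indices thus replaces each such factor by
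\[
\bar f_l:=\frac1n\sum_{v=1}^ng_v(S_l,T_l),\qquad|\bar f_l|\le1.
\]
For types (I) and (II) there are $k-r$ free factors, and $|S_l|,|T_l|\le r2^{j+1}$. Since $y_j<1$, we have $k2^j/n\le\sqrt{k2^j/n}$. So \eqref{eq:resum} gives
\begin{equation}\label{eq:free}
|\bar f_l|\le|G|+r2^{j+1}\Big(2\gamma+\frac1n\Big)\le|G|+\frac{4ry_j}{k}.
\end{equation}

\emph{Conditioning.} Let $i\in I$ be a row whose step has level $j$. For type (III), take $i=i_0$. In every state of row $i$ that occurs in $x_i$, we have $a_{il}\ge j$ for all $l$, and $b_{il}\ge j$ for all $l\ne i$. Hence $S_l\supseteq N_j(v_i)$ for all $l$, and every $\psi_l$ is $\cF_{v_i,j}$-measurable.

For $l\ne i$ we also have $T_l\supseteq N_j(v_i)$. So either $\chi_l=0$, or $Z_{v_l}$ is $\cF_{v_i,j}$-measurable. It follows that all factors except $f_i$, including the averaged ones, are $\cF_{v_i,j}$-measurable. Inside the expectation we may therefore replace $f_i$ by $\E[f_i\mid\cF_{v_i,j}]$. By \eqref{eq:gain}, this multiplies its bound by $\eta_{v_i,j}$.

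Now take absolute values. The training steps contribute their weights. For type (III), the remaining expectation is at most $\E\eta_{v_i,J}\le\theta_J$. For types (I) and (II), it is at most the maximum in \eqref{eq:term}, by \eqref{eq:free}. These bounds are uniform in the indices that are not free. Finally, for type (II) we have $l_0\ne i_0$, so the average of $\chi_{l_0}$ over those indices is at most $2^{j'+1}/n$, which is the weight of the test step. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We give one construction for each of the two terms. The second adapts Dewasurendra's idea of a ramp that responds to a single extreme feature \cite{Dew}.

\emph{The datasets.} Draw $D$, and let $L$ be the largest power of two with $L\le D$. For a power of two $b\le n$, call a random vector in $\{0,1\}^n$ \emph{$b$-repeated} if it is constant on the $n/b$ consecutive blocks of length $b$, with independent fair bits on different blocks. In both constructions, $Z_1,\dots,Z_n$ are the rows of a binary matrix. Given $D$, its columns are independent, and each is $1$-repeated or $L$-repeated.

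Given $D$, each $Z_v$ is uniformly distributed. Fix $s\in[n]$, and let $S$ be the block containing $v$ whose length is the largest power of two not exceeding $s$. Conditionally on $\{D\le s\}$, $Z_v$ is uniform and independent of $(Z_u)_{u\notin S}$. So the joint law and the product of its marginals have a common part of mass $\PP(D\le s)$. Hence $\theta(s)\le\PP(D>s)$.

\emph{First construction.} Take one $L$-repeated column and $h(\bz,z)=z$, which is $0$-stable. Given $L$, the variable $2G$ is the mean of $N=n/L$ independent signs. If $N<k$, all signs are positive with probability at least $2^{-k}$. If $N\ge k$, we count the monomials in which exactly $k/2$ signs appear, each twice. This gives
\[
\E[(2NG)^k\mid L]\ge(k-1)!!\,(N/2)^{k/2}\ge\Big(\frac{kN}{4e}\Big)^{k/2}.
\]
Combining the two cases,
\begin{equation}\label{eq:low1}
\|G\|_k\ge c\,\big\|\min\{1,\sqrt{kL/n}\}\big\|_k.
\end{equation}

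\emph{Second construction.} Let $\mathcal B$ be the set of powers of two $b\ge1$ with $n/b>16k$. If $\mathcal B$ is empty, this construction is not needed. For $b\in\mathcal B$, the number $N=n/b$ is a power of two and $N\ge64$. Let $p_N$ be the mass function of $\mathrm{Bin}(N,1/2)$, and let $q_N:=\sum_{i>3N/4}p_N(i)$.

The ratio $p_N(i+1)/p_N(i)=(N-i)/(i+1)$ is at most $1/3$ for $i\ge3N/4$, and at least $1/5$ for $i<3N/4+k$. Therefore
\begin{equation}\label{eq:bin}
\tfrac15p_N(3N/4)\le q_N\le\tfrac12p_N(3N/4),\qquad p_N(3N/4+k)\ge2\cdot5^{-k}q_N .
\end{equation}
The standard entropy estimate for binomial coefficients gives
\[
\frac{e^{-aN}}{N+1}\le p_N(3N/4)\le e^{-aN},\qquad a=\tfrac34\ln3-\ln2>0.13.
\]
For $N\ge64$ it follows that $q_N\le1/8$ and $q_{2N}/q_N\le\frac52(N+1)e^{-aN}\le\frac12$. In particular, $q_n\le q_{n/b}/b$ for all $b\in\mathcal B$.

For each $b\in\mathcal B$, create a group of $m_b:=\lfloor1/(4q_{n/b})\rfloor\ge1/(8q_{n/b})$ columns. They are $b$-repeated if $L=b$, and $1$-repeated otherwise. Write $z(t)$ for the entry of a sample $z$ in column $t$, and define
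\[
h(\bz,z):=\max_t\ z(t)\,\min\Big\{1,\ \gamma\Big(\sum_{v=1}^nz_v(t)-\frac{3n}4\Big)_+\Big\}.
\]
Replacing one sample changes each column sum by at most one, so $h$ is $\gamma$-stable.

Condition on $L=b\in\mathcal B$, and call a column \emph{heavy} if its sum exceeds $3n/4$. The expected number of heavy columns is at most
\[
m_bq_{n/b}+\sum_{b'\in\mathcal B}m_{b'}q_n\le\frac14+\frac14\sum_{b'\in\mathcal B}\frac1{b'}\le\frac34.
\]
Consider the event that some column of group $b$ has sum $3n/4+kb$ and no other column is heavy. By independence of the columns and \eqref{eq:bin}, it has probability at least
\[
m_b\cdot2\cdot5^{-k}q_{n/b}\cdot\frac14\ge\frac{5^{-k}}{16}\ge20^{-k}.
\]
On this event, $h(\bZ,z)=z(t)\min\{1,k\gamma b\}$ for the heavy column $t$. That column has empirical mean above $3/4$ and true mean $1/2$, so $|G|\ge\frac14\min\{1,k\gamma b\}$. Thus
\begin{equation}\label{eq:low2}
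\|G\|_k\ge\tfrac1{80}\big\|\min\{1,k\gamma L\}\one\{L\in\mathcal B\}\big\|_k .
\end{equation}

Finally, $D<2L$, and $kL/n\ge1/16$ when $L\notin\mathcal B$. Hence
\[
\min\big\{1,k\gamma D+\sqrt{kD/n}\big\}\le2\min\{1,k\gamma L\}\one\{L\in\mathcal B\}+8\min\{1,\sqrt{kL/n}\}.
\]
By the triangle inequality, \eqref{eq:low1} and \eqref{eq:low2}, one of the two constructions satisfies the claim. \qed

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
We apply \eqref{eq:hp} to a stable algorithm that tries to overfit, in the spirit of \cite{Bassily}. We then combine the sampling argument of \cite{SFBL} with the Gaussian perturbation of \cite{LST}.

Let $\Pi$ be a probability measure on a parameter space, and let $\psi(\omega,z)\in[0,1]$ be measurable. Put $\Gamma(\omega):=\frac1n\sum_v\nu_v(\psi(\omega,\cdot))$. For $\lambda>0$, let $Q_\lambda$ be the probability measure with $dQ_\lambda\propto e^{\lambda\Gamma}d\Pi$, and let
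\[
h(\bZ,z):=\int\psi(\omega,z)\,Q_\lambda(d\omega).
\]
Replacing one sample changes $\lambda\Gamma$ by a function bounded by $\lambda/n$. Along the linear interpolation of the exponent, the derivative of $h$ is the covariance of $\psi$ with this function. Hence $h$ is $\lambda/n$-stable, and its gap is $G=\int\Gamma\,dQ_\lambda$.

By the Gibbs variational principle, $Q_\lambda$ maximizes $\int\Gamma\,dQ-\mathrm{KL}(Q\|\Pi)/\lambda$. So every $Q$ satisfies $\int\Gamma\,dQ\le\mathrm{KL}(Q\|\Pi)/\lambda+G$. Fix $H\ge1$ and take $\lambda=\sqrt{Hn_\alpha}$. By \eqref{eq:hp}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:pb}
\int\Gamma\,dQ\le(1+2C_0)\sqrt{H/n_\alpha}\qquad\text{for all $Q$ with }\mathrm{KL}(Q\|\Pi)\le H.
\end{equation}

Identify each feature space with a subspace of $\ell_2$. For $j\in[m]$ and a real sequence $\zeta$, let $\xi(x):=B\sum_i\zeta_i\Phi_j(x)_i$, with $\xi(x):=0$ where the series diverges. Under the prior, $j$ is uniform and $\zeta$ has independent standard Gaussian entries. Given $\bw$ with $0<|\bw|_1\le B$, the posterior picks $j$ with probability $\|w_j\|/|\bw|_1$ and shifts the mean of $\zeta$ to $|\bw|_1w_j/(B\|w_j\|)$. For $\bw=0$, the posterior is the prior. The relative entropy of the posterior with respect to the prior is at most $\ln m+\frac12\le\ln(em)$.

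Under the posterior, $\xi(x)$ has mean $f_{\bw}(x)$. Given $j$, it is Gaussian with mean in $[-B\kappa,B\kappa]$ and variance at most $B^2\kappa^2$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $2B^2\kappa^2$.

Let $s:=\lceil8B^2\kappa^2\ln(en)/\delta^2\rceil$. Let $\Pi$ and $Q_{\bw}$ be the laws of $s$ independent copies of $(j,\zeta)$ under the prior and the posterior, and let $\bar\xi$ be the average of the $s$ resulting functions. Under $Q_{\bw}$, each of the events $\{\pm(\bar\xi(x)-f_{\bw}(x))\ge\delta/2\}$ has probability at most
\[
\exp\Big(-\frac{s\delta^2}{16B^2\kappa^2}\Big)\le n^{-1/2}.
\]
So for $\psi:=\one\{y\bar\xi(x)\le\delta/2\}$ and every $(x,y)$,
\[
\one\{yf_{\bw}(x)\le0\}-n^{-1/2}\le\int\psi\,dQ_{\bw}\le\one\{yf_{\bw}(x)<\delta\}+n^{-1/2}.
\]
Therefore $\cE_\delta(f_{\bw})\le\int\Gamma\,dQ_{\bw}+2n^{-1/2}$. Applying \eqref{eq:pb} with $H=s\ln(em)$, and using $n_\alpha\le n$, completes the proof. \qed

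\end{document}
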